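\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\def\<{\leqslant}
\def\>{\geqslant}
\def\d{\partial}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\rF{\mathrm{F}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\bM{\mathbf{M}}
\def\bP{\mathbf{P}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\ox{\otimes}
\def\eps{\varepsilon}
\def\He{\mathrm{He}}
\def\supp{\mathrm{supp}\,}

\begin{document}
\begin{frontmatter}

\title{Classical Domination of Polynomial Moments and Hanson--Wright Bounds for Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noncommuting quantum variables have no joint distribution, and the higher moments of their polynomials do not obey the triangle inequality. We show that these moments are nevertheless controlled by one classical random vector, the outcome of a fixed noisy measurement. For position-momentum variables in any state with finite moments, and any integer $p\geqslant 1$, the $L^{2p}$-norm of a real polynomial of degree $k$ is at most $10^k$ times that of its unbiased classical estimator. If the state contains isotropic Gaussian displacement noise of variance $\kappa>0$, the reverse inequality holds with a constant depending only on $k$ and $\kappa$. The upper bound also holds for $k$-body observables in any state of a network of $d$-level systems, with a constant depending only on $k$ and $d$. None of these constants depends on $p$ or on the number of subsystems. We deduce the Hanson--Wright inequality, its extension to all degrees, and bounds on quadratic-exponential moments of indefinite forms, for finite-level networks whose cumulant-generating function has its Hessian bounded above on a cube about the origin. These include high-temperature Gibbs states and, uniformly in time, weakly coupled damped networks started in a product state. Such bounds are also proved for open quantum harmonic oscillators with vacuum inputs and independent sub-Gaussian initial modes.
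\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Energies, photon number correlations and control costs of a quantum system are usually polynomials of low degree in a large number of system variables. To certify that such a quantity stays close to its nominal value, one needs bounds on its tail probabilities which remain useful as the system grows. For classical random variables, the Hanson--Wright inequality (\cite{HW_1971,RV_2013}) provides such bounds for quadratic forms, in terms of the Frobenius and operator norms of the coefficient matrix. It has an extension to every degree (\cite{L_2006,AW_2015}).

The proofs of these results use conditioning, decoupling and the convexity of $L^s$-norms, all of which rest on a joint distribution. In the quantum case, each observable has its own distribution, and the distribution of a sum is not controlled by those of the summands. For example, let $Q_1$ be the position of an oscillator in the vacuum state, and let $Q_2$ be $\lambda$ times its photon number. Then $Q_1$ is Gaussian and $Q_2$ vanishes with probability one, whereas the fourth moment of $Q_1+Q_2$ is at least $\lambda^2/2$.

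A way around this difficulty was used by \cite{V_2022}, building on (\cite{VPJ_2021}). There, the quadratic-exponential moments (QEMs) of position-momentum variables in an arbitrary state are expressed as classical Gaussian averages of the moment-generating function (MGF). This identity is exact, but it requires a positive definite quadratic form and canonical commutation relations (CCRs). It raises the question of whether a classical average can control all polynomials of the system variables at once, and whether the CCRs are needed.

Two partial answers are classical. The second moment of an observable never exceeds that of an unbiased estimator obtained from a measurement. The same is true for traces of convex functions, by the inequalities of \cite{B_1972} and \cite{L_1973}, which covers the maximally mixed state (see also \cite{MO_2010}). Neither argument reaches higher moments in a general state, because $z\mapsto z^{2p}$ is not operator convex for $p>1$. For spin systems, there are also concentration bounds for few-body observables in product and weakly correlated states (\cite{K_2016,A_2016,KS_2020,DR_2022,AM_2023}). They measure an observable by the total strength of the terms acting on a site, or by a Lipschitz constant. Thus they do not capture the cancellations between couplings on which the Hanson--Wright inequality relies.

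We answer the question by comparing a polynomial observable with its unbiased estimator from a noisy measurement which depends neither on the observable nor on the state. Theorem~\ref{th:osc} bounds all even moments of the observable by those of the estimator, for oscillators in any state with finite moments. Theorem~\ref{th:conv} reverses this bound when the state contains some Gaussian displacement noise. For such states, a joint distribution therefore exists up to constant factors, in the sense that one random vector reproduces the $L^{2p}$-norms of all polynomials of a given degree. Theorem~\ref{th:spin} proves the upper bound for every state of a finite-level network. The constants do not depend on the number of subsystems, so that classical moment inequalities for polynomials transfer to the quantum setting. In particular, for finite-level networks, a local bound on the Hessian of the logarithm of the MGF implies the Hanson--Wright inequality and its higher-order versions (Theorem~\ref{th:MGF}). We are not aware of earlier results of this kind for general states.

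The main step is to write the estimator of a power of the observable, at each measurement outcome, as a vacuum expectation in a representation which does not preserve adjoints. The other ingredients are known. The estimators are the ordered symbols of \cite{CG_1969} and a variant of the classical shadows of \cite{HKP_2020}, with outcomes on a Boolean cube as in (\cite{VZ_2024}). Bounding a power of an operator through its action on vectors with few excitations goes back to the number estimates of field theory (\cite{GJ_1985}), and a related argument appears in (\cite{K_2016}).

Section~\ref{sec:var} introduces the two classes of systems and the estimators. Section~\ref{sec:lem} gives two lemmas on polynomials. Sections~\ref{sec:osc} and \ref{sec:spin} prove the moment comparisons. Section~\ref{sec:tail} derives the bounds on tail probabilities and QEMs, and Section~\ref{sec:open} verifies their hypotheses for open oscillators and open networks. Section~\ref{sec:conc} summarises the results and their limitations. Appendix~\ref{sec:cluster} contains a cluster expansion lemma.

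\section{Quantum variables and their classical estimators}\label{sec:var}

We write $\bE$ for the quantum expectation over a density operator $\rho$, and $\bM$ for the classical expectation. For an observable $Q$ and a classical random variable $\zeta$, let
$$
    \|Q\|_{2p}:=(\bE Q^{2p})^{\frac{1}{2p}},
    \qquad
    \|\zeta\|_s:=(\bM|\zeta|^s)^{\frac1s}.
$$
Throughout, $p$ is a positive integer, and $G,G_1,G_2,G_3$ are standard normal vectors in $\mR^n$, independent of each other and of all other variables. The operator and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_\rF$. The MGF of a vector $X$ of $n$ system variables is $\Psi(u):=\bE\re^{u^\rT X}$.

\subsection{Position-momentum variables}\label{sec:varosc}

Let $n=2\nu$, and let $X$ consist of $\nu$ position-momentum pairs on $L^2(\mR^\nu)$, so that
\begin{equation}
\label{CCR}
    [X,X^\rT]=2i\Theta,
    \qquad
    \Theta:=\frac12 I_\nu\ox
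    \begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
Any nonsingular CCR matrix reduces to this one by a linear change of variables \cite[Section~2]{V_2022}. All oscillator states are assumed to have finite moments, that is, $\bE(X^\rT X)^l<\infty$ for all $l$. Such states are mixtures of Schwartz vectors.

For a complex polynomial $f$ on $\mR^n$, let $f(X)$ be its Weyl quantisation. This is the linear map which sends $(u^\rT x)^l$ to $(u^\rT X)^l$. It is a bijection onto the algebra generated by the entries of $X$ on the Schwartz space, and the degree of a product is at most the sum of the degrees. If $f$ is real, then $f(X)$ is symmetric. Statements about its distribution refer to any self-adjoint extension, provided one exists. The moments do not depend on the extension.

For a symmetric matrix $C$, put
$$
    f_C:=\re^{-\frac12\nabla^\rT C\nabla}f,
$$
and abbreviate $f_{sI_n}$ to $f_s$ for $s\in\mC$. The generating function of the Hermite polynomials $\He_\alpha$, $\alpha\in\mathbb{Z}_+^n$, gives
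\begin{equation}
\label{Herm}
    f_{s+\lambda^2}(x+\lambda G)
    =
    \sum_\alpha\frac{\lambda^{|\alpha|}}{\alpha!}\,
    \d^\alpha f_s(x)\,\He_\alpha(G)
\end{equation}
for $\lambda\in\mC$ and $x\in\mC^n$. In particular, the left-hand side has mean $f_s(x)$, and it is a polynomial in $\lambda$ of degree at most $\deg f$.

Let $\Omega$ be the vacuum vector, and let $\gamma_n$ be the distribution of $G$. The Bargmann transform is an isometry $V:L^2(\mR^\nu)\to L^2(\gamma_n)$ with the following standard properties (\cite{CG_1969,F_1989}). First, $V\Omega=1$, and $V$ maps vectors with at most $m$ photons to polynomials of degree at most $m$. Second,
\begin{equation}
\label{aW}
    f(X)=V^\dagger f_{1/2}V
\end{equation}
on the Schwartz space, where $f_{1/2}$ acts by multiplication. Third, if $\rho=\sum_j\lambda_j\psi_j\psi_j^\dagger$, then the probability measure $\sum_j\lambda_j|V\psi_j|^2\rd\gamma_n$ has the characteristic function $\Phi(u)\re^{-|u|^2/4}$, where $\Phi(u):=\bE\re^{iu^\rT X}$. This measure is the distribution of the outcome of heterodyne measurement.

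For a real matrix $C\succcurlyeq\frac12I_n$, let $\xi_C$ be this outcome plus an independent centred Gaussian vector with covariance $C-\frac12I_n$, and write $\xi_s:=\xi_{sI_n}$. Then
\begin{equation}
\label{xiC}
    \bM\re^{iu^\rT\xi_C}=\Phi(u)\re^{-\frac12u^\rT Cu},
    \qquad
    \bM f_C(\xi_C)=\bE f(X).
\end{equation}
If $C'\succcurlyeq C$, then $f_C$ is the average of $f_{C'}$ over a Gaussian shift with covariance $C'-C$. Hence, by Jensen's inequality,
\begin{equation}
\label{mono}
    \|f_C(\xi_C)\|_{2p}\<\|f_{C'}(\xi_{C'})\|_{2p}.
\end{equation}

\subsection{Finite-level networks}\label{sec:varspin}

Let $d\>2$ and $r:=d^2-1$. For each $d$, fix Hermitian matrices $\sigma_1,\ldots,\sigma_r$ of norm at most $1$ which, together with the identity, form a basis of $\mC^{d\times d}$. For $d=2$, we take the Pauli matrices. We write $u\cdot\sigma:=\sum_au_a\sigma_a$.

A network of $N$ subsystems on $(\mC^d)^{\ox N}$ has $n=rN$ variables $X_{ja}$, where $X_{ja}$ acts as $\sigma_a$ on the $j$th factor. Accordingly, vectors $x\in\mC^n$ are split into blocks $x_1,\ldots,x_N\in\mC^r$. A polynomial is called \emph{multi-affine} if it is affine in each block. Every operator on the network is $f(X)$ for a unique multi-affine $f$. The sums of Hermitian terms acting on at most $k$ subsystems each correspond to real $f$ of degree at most $k$. No geometry is imposed on these terms.

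For $0<\eta\<1/r$, consider the measurement with outcomes $y\in\{\pm1\}^n$ given by the positive semi-definite operators
\begin{equation}
\label{POVM}
    E_\eta(y):=2^{-n}\bigotimes_{j=1}^N(I_d+\eta\,y_j\cdot\sigma).
\end{equation}
Summation over each block shows that, for multi-affine $f$,
\begin{equation}
\label{unb}
    f(X)=\sum_yf(y/\eta)E_\eta(y).
\end{equation}
Let $y_\eta$ be the outcome, which takes the value $y$ with probability $\bE E_\eta(y)$. If $\eta'\<\eta$, then $y_{\eta'}$ can be obtained from $y_\eta$ by flipping the signs independently with probability $\frac12(1-\eta'/\eta)$. In this coupling, the entries of $y_{\eta'}/\eta'$ are conditionally independent, with conditional mean $y_\eta/\eta$. Hence
\begin{equation}
\label{mart}
    \bM\big(f(y_{\eta'}/\eta'+\lambda G)\,\big|\,y_\eta\big)=f(y_\eta/\eta)
\end{equation}
for all multi-affine $f$ and all $\lambda\>0$.

\section{Two lemmas on polynomials}\label{sec:lem}

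The first lemma shows that, on vectors of degree proportional to $p$, a multiplication operator is controlled by the $L^{2p}$-norm of the multiplier.

\begin{lem}
\label{lem:hyper}
Let $\zeta$ be a standard normal vector or a vector of independent symmetric signs. Let $V$ be an isometry from a Hilbert space into a space of square integrable Hilbert space valued functions of $\zeta$. Let $h$ be a complex polynomial, $R:=V^\dagger hV$ and $D\>0$. If both $V\phi$ and $VR\phi$ are polynomials of degree at most $Dp$, then
$$
    \|R\phi\|\<3^D\|h(\zeta)\|_{2p}\|\phi\|.
$$
\end{lem}
\begin{pf}
By hypercontractivity \cite[Chapters~9 and 11]{O_2014}, a real polynomial $P$ of degree at most $m$ satisfies
$$
    \|P(\zeta)\|_s\<(s-1)^{m/2}\|P(\zeta)\|_2,
    \qquad s\>2.
$$
The triangle inequality in $L^{s/2}$, applied to the sum of squared real coordinates, extends this to Hilbert space valued polynomials. Take $s:=4p/(2p-1)$, so that $\frac2s+\frac1{2p}=1$. H\"older's inequality gives
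\begin{align*}
    \|R\phi\|^2
    &=\langle VR\phi,hV\phi\rangle\\
    &\<\Big(\frac{2p+1}{2p-1}\Big)^{Dp}\|h(\zeta)\|_{2p}\|R\phi\|\|\phi\|.
\end{align*}
It remains to note that $(\frac{2p+1}{2p-1})^p$ decreases in $p$ and equals $3$ at $p=1$.
\hfill$\blacksquare$
\end{pf}

The second lemma is Bernstein's bound on the growth of a polynomial off an interval.

\begin{lem}
\label{lem:Bern}
Let $H$ be a polynomial of degree at most $k$ in one variable, with values in a complex Banach space. If $a>0$ and $|\lambda|\<ab$, then
$$
    \|H(\lambda)\|\<\big(b+\sqrt{1+b^2}\big)^k\max_{-a\<s\<a}\|H(s)\|.
$$
\end{lem}
\begin{pf}
Write $\lambda=\frac a2(z+z^{-1})$ with $0<|z|\<1$. Solving for $z$ gives $|z|^{-1}\<b+\sqrt{1+b^2}$. Now apply the maximum principle in the unit disk to the polynomial $z^kH(\frac a2(z+z^{-1}))$.
\hfill$\blacksquare$
\end{pf}

\section{Moment comparison for position-momentum variables}\label{sec:osc}

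Let $S:=I_\nu\ox\mathrm{diag}(1,-1)$. Since $S\Theta S=-\Theta$, the entries of $x+iSX$ satisfy the CCRs (\ref{CCR}) for any $x\in\mC^n$. The substitution
$$
    \pi_x(f(X)):=f(x+iSX)
$$
is therefore an algebra homomorphism, although it does not preserve adjoints. By applying (\ref{aW}) to the polynomial $w\mapsto f(x+iSw)$, we obtain
\begin{equation}
\label{pih}
    \pi_x(f(X))=V^\dagger hV,
    \qquad
    h(w):=f_{-1/2}(x+iSw).
\end{equation}
The vector $SG$ has the same distribution as $G$. Hence, (\ref{Herm}) with $s=\frac12$ and $\lambda=i$, together with $V\Omega=1$, yields
\begin{equation}
\label{vac}
    \langle\Omega,\pi_x(f(X))\Omega\rangle
    =\bM f_{-1/2}(x+iG)=f_{1/2}(x).
\end{equation}

\begin{thm}
\label{th:osc}
Let the variables (\ref{CCR}) be in any state with finite moments. For every real polynomial $f$ of degree at most $k$, every $C\succcurlyeq I_n$ and every positive integer $p$,
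\begin{equation}
\label{osc}
    \|f(X)\|_{2p}\<10^k\|f_C(\xi_C)\|_{2p}.
\end{equation}
\end{thm}
\begin{pf}
Put $Q:=f(X)$, and define the polynomial $F$ by $F(X)=Q^p$. By (\ref{aW}), $\|Q^p\psi\|\<\|F_{1/2}V\psi\|$ for every Schwartz vector $\psi$. Averaging the squares over the state gives
\begin{equation}
\label{KS}
    \bE Q^{2p}\<\bM|F_{1/2}(\xi_{1/2})|^2.
\end{equation}

Fix $x\in\mR^n$. By (\ref{vac}) and the homomorphism property,
$$
    F_{1/2}(x)=\langle\Omega,\pi_x(Q)^p\Omega\rangle.
$$
The vector $\pi_x(Q)^l\Omega$ has at most $kl$ photons. In view of (\ref{pih}), Lemma~\ref{lem:hyper} with $D=k$ can therefore be applied $p$ times:
\begin{equation}
\label{point}
    |F_{1/2}(x)|^{1/p}\<3^k\|f_{-1/2}(x+iG)\|_{2p}.
\end{equation}

Consider the $L^{2p}$-valued polynomial
$$
    H(\lambda):=f_{1/2+\lambda^2}(x+\lambda G)
$$
of degree at most $k$. For real $\lambda$, its norm is nondecreasing in $|\lambda|$, by the argument which gave (\ref{mono}). Lemma~\ref{lem:Bern} with $a=1/\sqrt2$ and $b=\sqrt2$ shows that
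$$
    \|H(i)\|_{2p}\<(\sqrt2+\sqrt3)^k\|f_1(x+G/\sqrt2)\|_{2p}.
$$
Since $3(\sqrt2+\sqrt3)<10$, it follows from (\ref{point}) that
$$
    |F_{1/2}(x)|^2\<10^{2pk}\,\bM f_1(x+G/\sqrt2)^{2p}.
$$
Substitution into (\ref{KS}) proves (\ref{osc}) for $C=I_n$, because $\xi_{1/2}+G/\sqrt2$ is distributed as $\xi_1$. The general case follows from (\ref{mono}).
\hfill$\blacksquare$
\end{pf}

The inequality (\ref{osc}) cannot be reversed for all states, since the photon number vanishes in the vacuum while its estimator does not. Any positive amount of displacement noise removes this obstruction.

\begin{thm}
\label{th:conv}
Suppose $\rho$ is obtained from a state $\rho'$ with finite moments by a random displacement $\sqrt\kappa\,G$, where $0<\kappa\<1$, so that $\Phi(u)=\Phi'(u)\re^{-\kappa|u|^2/2}$. Then, for every real polynomial $f$ of degree at most $k$ and every positive integer $p$,
\begin{equation}
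\label{conv}
    \|f_1(\xi_1)\|_{2p}\<c_k\kappa^{-k/2}\|f(X)\|_{2p},
\end{equation}
where $c_k$ depends only on $k$.
\end{thm}
\begin{pf}
As before, let $Q:=f(X)$ and $F(X)=Q^p$, so that $\deg F\<kp$.

\emph{Step 1.} We first reverse (\ref{KS}) by showing that
\begin{equation}
\label{revKS}
    \bM|F_s(\xi_s)|^2\<\Big(\frac{s+2}{\kappa}\Big)^{kp}\bE Q^{2p},
    \qquad s\>\frac12.
\end{equation}
Let $\bE'$ be the expectation over $\rho'$. For $a\in\{1,\ldots,n\}^l$, put $R_a:=(\d_{a_1}\ldots\d_{a_l}F_{-\kappa})(X)$. For a Hermitian matrix $K$, let
$$
    \cB(K):=\sum_{l\>0}\frac1{l!}\sum_{a,b}
    K_{a_1b_1}\ldots K_{a_lb_l}\,\bE'(R_a^\dagger R_b).
$$
We claim that, for any polynomial $F$,
\begin{align}
\label{B1}
    \bE(F(X)^\dagger F(X))&=\cB(\kappa I_n),\\
\label{B2}
    \bM|F_s(\xi_s)|^2&=\cB((s+\kappa)I_n-i\Theta).
\end{align}
It suffices to compare the associated sesquilinear forms on the pair $\re^{u^\rT x}$, $\re^{v^\rT x}$. We regard these exponentials, and $\Psi$, as formal power series in real variables, whose coefficients give all the polynomial identities. By the CCRs and (\ref{xiC}), the left-hand sides become
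$$
    \Psi(u+v)\re^{iu^\rT\Theta v}
    \quad\text{and}\quad
    \Psi(u+v)\re^{su^\rT v},
$$
while $\cB(K)$ becomes $\Psi(u+v)\re^{u^\rT(K-\kappa I_n+i\Theta)v}$. This proves (\ref{B1}) and (\ref{B2}).

The matrix $(\bE'(R_a^\dagger R_b))_{a,b}$ is positive semi-definite. Hence the $l$th term of $\cB(K)$ is at most $(\|K\|/\kappa)^l$ times the $l$th term of $\cB(\kappa I_n)$. Only $l\<kp$ contribute, and the matrix in (\ref{B2}) has norm at most $s+2$. This gives (\ref{revKS}).

\emph{Step 2.} We next displace the heterodyne outcome by a large complex Gaussian vector, so that the fluctuation in (\ref{pih}) becomes relatively small. Consider the $L^{2p}$-valued polynomial
$$
    H(a,b,c):=f_{1/2+a^2+b^2+c^2}(\xi_{1/2}+aG_1+bG_2+cG_3),
$$
which has degree at most $k$ by (\ref{Herm}). Put
$$
    \lambda:=4\cdot156^k,
    \qquad
    \Gamma:=\|H(\lambda,0,0)\|_{2p}<\infty.
$$
By (\ref{mono}), $\Gamma\>\|f_1(\xi_1)\|_{2p}$, and $\|H(a,b,c)\|_{2p}\<\Gamma$ for real $a,b,c$ of modulus at most $\lambda/\sqrt3$. Since $(\sqrt3+2)^3<52$, three applications of Lemma~\ref{lem:Bern} give
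\begin{equation}
\label{poly}
    \|H(a,b,c)\|_{2p}\<52^k\Gamma
\end{equation}
for complex $a,b,c$ of modulus at most $\lambda$.

Let $z:=\xi_{1/2}+\lambda(G_1+iG_2)$. Then
$$
    H(\lambda,i\lambda,0)=f_{1/2}(z),
    \quad
    H(\lambda,i\lambda,i)=f_{-1/2}(z+iG_3).
$$
By (\ref{Herm}), averaging the first of these variables over $G_2$ yields $H(\lambda,0,0)$, so that
\begin{equation}
\label{big}
    \|f_{1/2}(z)\|_{2p}\>\Gamma.
\end{equation}
The Schwarz lemma in the variable $c$ and (\ref{poly}) show that
\begin{equation}
\label{small}
    \|f_{-1/2}(z+iG_3)-f_{1/2}(z)\|_{2p}
    \<\frac{2\cdot52^k\Gamma}{\lambda}
    =\frac{\Gamma}{2\cdot3^k}.
\end{equation}

\emph{Step 3.} For a fixed value of $z$, let $w(z)$ be the $L^{2p}$-norm, over $G_3$ alone, of the difference in (\ref{small}). Lemma~\ref{lem:hyper}, applied to $\pi_z(Q)-f_{1/2}(z)$, gives
$$
    \|\pi_z(Q)\phi\|\>\big(|f_{1/2}(z)|-3^kw(z)\big)\|\phi\|
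$$
for vectors $\phi$ with at most $k(p-1)$ photons. If the bracket is positive, we iterate this $p$ times starting from $\Omega$. In either case,
$$
    |f_{1/2}(z)|\<\|\pi_z(Q^p)\Omega\|^{1/p}+3^kw(z).
$$
Taking $L^{2p}$-norms over $z$ and using (\ref{big}), (\ref{small}), we obtain
$$
    (\Gamma/2)^{2p}\<\bM\|\pi_z(Q^p)\Omega\|^2
    \<\bM|F_{-1/2}(z+iG_3)|^2,
$$
where the second inequality follows from (\ref{pih}) with $F$ in place of $f$.

The last random variable is $H(\lambda,i\lambda,i)$ with $F$ in place of $f$. By (\ref{Herm}) and the orthogonality of the Hermite polynomials, its mean square depends only on the moduli of the three arguments. It therefore equals $\bM|F_s(\xi_s)|^2$ with $s=2\lambda^2+\frac32$. Now (\ref{revKS}) proves (\ref{conv}) with $c_k:=2(2\lambda^2+4)^{k/2}$.
\hfill$\blacksquare$
\end{pf}

Since the estimator is linear in $f$, the two theorems restore the triangle inequality up to a constant. Under the hypothesis of Theorem~\ref{th:conv}, any finite family of polynomial observables $Q_j$ of degree at most $k$ satisfies
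$$
    \Big\|\sum_jQ_j\Big\|_{2p}
    \<10^kc_k\kappa^{-k/2}\sum_j\|Q_j\|_{2p},
$$
whether or not they commute.

\section{Moment comparison for finite-level networks}\label{sec:spin}

For finite-level systems, the commutators are no longer scalars, and the substitution $X\mapsto x+iSX$ is unavailable. We replace it by the regular representation of the matrix algebra, with an inner product adapted to the measurement outcome.

\begin{thm}
\label{th:spin}
There is a constant $b_d$, depending only on $d$, with the following property. Let a network of any number of $d$-level systems be in any state, and let
\begin{equation}
\label{xispin}
    \xi:=y_\eta/\eta+\lambda G,
    \qquad
    0<\eta\<\frac1{2r},\quad\lambda\>0.
\end{equation}
Then, for every real multi-affine polynomial $f$ of degree at most $k$ and every positive integer $p$,
\begin{equation}
\label{spin}
    \|f(X)\|_{2p}\<b_d^k\|f(\xi)\|_{2p}.
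\end{equation}
\end{thm}
\begin{pf}
By (\ref{mart}) and Jensen's inequality, it suffices to consider $\eta=1/(2r)$ and $\lambda=0$. Let $Q:=f(X)$, and let $F$ be the multi-affine polynomial with $F(X)=Q^p$. By (\ref{unb}), $Q^p$ is the compression of multiplication by $F(ry)$ under the isometry $\psi\mapsto(E_{1/r}(y)^{1/2}\psi)_y$. Hence
\begin{equation}
\label{KS2}
    \bE Q^{2p}\<\bM|F(ry_{1/r})|^2.
\end{equation}
We fix $x\in\{\pm r\}^n$ and estimate $F(x)$.

\emph{Step 1.} Let $\cK_j$ be the space $\mC^{d\times d}$ with the inner product for which
$$
    \Omega_j:=I_d,\quad
    \sigma_1-x_{j1}I_d,\ \ldots,\ \sigma_r-x_{jr}I_d
$$
is an orthonormal basis. Let $\pi_x$ be the representation of the network operators on $\bigotimes_j\cK_j$ by left multiplication, and let $\Omega:=\bigotimes_j\Omega_j$. The operators $Y_{ja}:=\pi_x(X_{ja})-x_{ja}$ act on $\cK_j$ and satisfy $\langle\Omega_j,Y_{ja}\Omega_j\rangle=0$. As $F$ and $f$ are multi-affine, it follows that
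\begin{equation}
\label{vac2}
    F(x)=\langle\Omega,\pi_x(Q)^p\Omega\rangle,
    \qquad
    \pi_x(Q)=f(x+Y).
\end{equation}
The block $x_j$ has only $2^r$ possible values. Hence there is a number $M>0$, depending only on $d$, such that $\|Y_{ja}\|\<M/(2r)$ for all $j$, $a$ and $x$.

\emph{Step 2.} We represent $\pi_x(Q)$ in the form required by Lemma~\ref{lem:hyper}. Write $Y_{ja}=M(Y'_{ja}+iY''_{ja})$, where $Y'_{ja}$ and $Y''_{ja}$ are self-adjoint on $\cK_j$. They have norm at most $1/(2r)$ and zero mean in $\Omega_j$. Let $\eps=(\eps',\eps'')$ consist of $2n$ independent symmetric signs, and put
$$
    P_j(\eps):=I+\sum_{a=1}^r(\eps'_{ja}Y'_{ja}+\eps''_{ja}Y''_{ja})\succcurlyeq0.
$$
Then
\begin{equation}
\label{Pj}
    \bM P_j=I,
    \qquad
    M\,\bM\big((\eps'_{ja}+i\eps''_{ja})P_j\big)=Y_{ja}.
\end{equation}
Moreover, $P_j(\eps)^{1/2}\Omega_j$ is a unit vector. Choose a unitary operator $W_j(\eps)$ on $\cK_j$, depending only on $\eps_j'$ and $\eps_j''$, which maps this vector to $\Omega_j$. Define
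$$
    (V\phi)(\eps):=\Big(\bigotimes_{j=1}^NW_j(\eps)P_j(\eps)^{1/2}\Big)\phi.
$$
By (\ref{Pj}) and the independence of the blocks, $V$ is an isometry, and
$$
    \pi_x(Q)=V^\dagger hV,
    \qquad
    h(\eps):=f(x+M\eps'+iM\eps'').
$$

The vector $\pi_x(Q)^l\Omega$ is a linear combination of product vectors with at most $kl$ factors different from the corresponding $\Omega_j$. By the choice of $W_j$, the image of such a product vector under $V$ depends on at most $2rkl$ signs, and so has degree at most $2rkl$. Applying Lemma~\ref{lem:hyper} with $D=2rk$ to (\ref{vac2}) $p$ times gives
\begin{equation}
\label{point2}
    |F(x)|^{1/p}\<9^{rk}\|h(\eps)\|_{2p}.
\end{equation}

\emph{Step 3.} Conditionally on $ry_{1/r}=x$, the coupling of Section~\ref{sec:varspin} gives $\xi=x+\zeta$. Here the entries of $\zeta$ are independent and centred, and $\zeta_{ja}$ takes the two values $x_{ja}$ and $-3x_{ja}$. The interval between these values contains $[-1,1]$.

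A convex function lies below its chord. Its mean at a centred variable with values in $[-1,1]$ is therefore at most its mean at $\zeta_{ja}$. Since $f^{2p}$ is convex in each coordinate separately, replacing the coordinates one at a time yields
$$
    \|f(x+a\eps'+b\eps'')\|_{2p}\<\|f(x+\zeta)\|_{2p},
    \qquad
    a,b\in[-\tfrac12,\tfrac12].
$$
Lemma~\ref{lem:Bern}, applied in $a$ and then in $b$, gives
$$
    \|h(\eps)\|_{2p}\<(4M+1)^{2k}\|f(x+\zeta)\|_{2p}.
$$
Together with (\ref{point2}) and (\ref{KS2}), this proves (\ref{spin}) with $b_d:=9^r(4M+1)^2$.
\hfill$\blacksquare$
\end{pf}

\section{Tail probabilities and exponential moments of polynomials}\label{sec:tail}

To treat both classes together, call a random vector $\xi$ \emph{admissible} if it is $\xi_C$ with $C\succcurlyeq I_n$ for oscillators, or has the form (\ref{xispin}) for a finite-level network. Put $\hat f:=f_C$ and $b:=10$ in the first case. In the second case, where polynomials are always taken to be multi-affine, put $\hat f:=f$ and $b:=b_d$. Summing (\ref{osc}) or (\ref{spin}) over the even powers gives
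$$
    \bE\cosh(\mu f(X))\<\bM\cosh(b^k\mu\hat f(\xi)),
    \qquad\mu\in\mR.
$$
Unlike the randomised identity of \cite{V_2022}, this bound loses a constant in the exponent. In exchange, it allows any degree, indefinite forms and finite-level variables.

For $l\>1$, let $T_l:=\bE(\nabla^lf)(X)$ be the array of the quantum expectations of the $l$th-order partial derivatives of $f$. For a partition $\cJ$ of $\{1,\ldots,l\}$ into $|\cJ|$ blocks, the norm of \cite{L_2006} is
$$
    \|T_l\|_\cJ:=\sup\sum_{a_1,\ldots,a_l}
    (T_l)_{a_1\ldots a_l}\prod_{J\in\cJ}v_J((a_j)_{j\in J}),
$$
where the supremum is over real arrays $v_J$ of unit Euclidean norm. For $l=2$, the two partitions give the Frobenius and operator norms.

A random vector $\xi$ satisfies the logarithmic Sobolev inequality (LSI) with constant $L^2$ if
$$
    \bM(\varphi(\xi)^2\ln\varphi(\xi)^2)\<2L^2\bM|\nabla\varphi(\xi)|^2
$$
for all smooth $\varphi$ with $\bM\varphi(\xi)^2=1$. By \cite[Theorem~1.2]{AW_2015}, combined with the moment estimates of \cite{AS_1994}, every real polynomial $g$ of degree at most $k$ then satisfies
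\begin{equation}
\label{AW}
    \|g(\xi)-\bM g(\xi)\|_s
    \<c\sum_{l=1}^k\sum_\cJ L^ls^{|\cJ|/2}\|\bM\nabla^lg(\xi)\|_\cJ
\end{equation}
for all $s\>2$, with $c$ depending only on $k$.

\begin{thm}
\label{th:tail}
Suppose some admissible vector satisfies the LSI with constant $L^2$. Let $Q=f(X)$ for a real polynomial $f$ of degree at most $k$. Then, for all $z>0$,
\begin{equation}
\label{tail}
    \bP(|Q-\bE Q|\>z)
    \<2\exp\Big(-\frac1c\min_{l,\cJ}
    \Big(\frac{z}{L^l\|T_l\|_\cJ}\Big)^{\frac2{|\cJ|}}\Big).
\end{equation}
In particular, let $f(x)=x^\rT\Pi x+\ell^\rT x$ with a symmetric, possibly indefinite, matrix $\Pi$, and put
$$
    v:=L^4\|\Pi\|_\rF^2+L^2|2\Pi\,\bE X+\ell|^2.
$$
Then
\begin{equation}
\label{HW}
    \bP(|Q-\bE Q|\>z)
    \<2\exp\Big(-\frac1c\min\Big(\frac{z^2}{v},\frac{z}{L^2\|\Pi\|}\Big)\Big),
\end{equation}
and the QEMs satisfy
\begin{equation}
\label{QEM}
    \ln\bE\re^{\mu Q}\<\mu\bE Q+c\mu^2v
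    \quad\text{if}\quad
    c|\mu|L^2\|\Pi\|\<1.
\end{equation}
The constant $c$ depends only on $k$ and, for finite-level networks, on $d$.
\end{thm}
\begin{pf}
Differentiation commutes with the map $f\mapsto\hat f$ and preserves multi-affinity. Hence (\ref{xiC}), or (\ref{unb}) and (\ref{mart}), give $\bM\hat f(\xi)=\bE Q$ and $\bM\nabla^l\hat f(\xi)=T_l$. Applying Theorem~\ref{th:osc} or Theorem~\ref{th:spin} to $f-\bE Q$, and then (\ref{AW}), we obtain
\begin{equation}
\label{mom}
    \|Q-\bE Q\|_{2p}\<c_1\sum_{l=1}^k\sum_\cJ L^l(2p)^{|\cJ|/2}\|T_l\|_\cJ.
\end{equation}

Let $\vartheta$ be the minimum in (\ref{tail}). If $2p\<\vartheta$, the right-hand side of (\ref{mom}) is at most $c_2z\sqrt{2p/\vartheta}$, where we can take $c_2\>1$. Let $2p$ be the largest even integer not exceeding $\vartheta/(\re c_2)^2$. Markov's inequality bounds the probability in (\ref{tail}) by $\exp(2-\vartheta/(\re c_2)^2)$, and this bound is trivially valid if that integer is zero. Since a probability does not exceed its cube root and $\re^{2/3}<2$, we obtain (\ref{tail}).

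For the quadratic polynomial, $T_1=2\Pi\,\bE X+\ell$ and $T_2=2\Pi$, which gives (\ref{HW}). In this case, (\ref{mom}) implies
$$
    \bE(Q-\bE Q)^{2p}\<p!\,(c_3v)^p+(2p)!\,(c_3L^2\|\Pi\|)^{2p}.
$$
As $L^4\|\Pi\|^2\<v$, the bound (\ref{QEM}) follows from the moment criterion for sub-gamma variables \cite[Theorem~2.3]{BLM_2013}, applied to the distribution of $Q-\bE Q$.
\hfill$\blacksquare$
\end{pf}

For finite-level networks, the hypothesis of Theorem~\ref{th:tail} can be read off the MGF near the origin. The proof uses Gaussian smoothing of a measure on the cube, an idea employed for classical spin systems by \cite{BB_2019}.

\begin{thm}
\label{th:MGF}
Suppose the state of a network of $d$-level systems satisfies
\begin{equation}
\label{Hess}
    \nabla^2\ln\Psi(u)\preccurlyeq\chi I_n,
    \qquad
    u\in[-\delta,\delta]^n,
\end{equation}
for some $\chi,\delta>0$. Then (\ref{tail})--(\ref{QEM}) hold with $L$ depending only on $d$, $\delta$ and $\chi$.
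\end{thm}
\begin{pf}
We can assume that $\delta\<1$. By (\ref{POVM}),
$$
    \bM\re^{\theta^\rT y_\eta}=\bE\bigotimes_{j=1}^N\Lambda(\theta_j),
    \qquad\theta\in\mR^n,
$$
where, for $w\in\mR^r$,
$$
    \Lambda(w):=\Big(\prod_{a=1}^r\cosh w_a\Big)
    \Big(I_d+\eta\sum_{a=1}^r\sigma_a\tanh w_a\Big).
$$
For $\eta\<1/(2r)$, this matrix is positive definite, and we write $\ln\Lambda(w)=\alpha(w)I_d+u(w)\cdot\sigma$. The functions $u(w)$ and $\alpha(w)-\sum_a\ln\cosh w_a$ depend smoothly on the variables $\eta\tanh w_a$ and vanish when these are zero. We can therefore fix $\eta$, depending only on $d$ and $\delta$, so that $u(\mR^r)\subset[-\delta,\delta]^r$. The first two derivatives of $u$ and the second derivatives of $\alpha$ are bounded, and
\begin{equation}
\label{cgf}
    \ln\bM\re^{\theta^\rT y_\eta}
    =\sum_{j=1}^N\alpha(\theta_j)+\ln\Psi(u(\theta_1),\ldots,u(\theta_N)).
\end{equation}

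By compactness, there is a constant $c$, depending only on $d$, such that $\pm\d_a\re^{u\cdot\sigma}\preccurlyeq c\,\re^{u\cdot\sigma}$ on $[-1,1]^r$. Tensoring with the other, positive definite, factors of $\re^{u^\rT X}$ shows that each entry of $\nabla\ln\Psi$ is bounded by $c$ in modulus on $[-1,1]^n$.

By the chain rule, the Hessian of (\ref{cgf}) is thus $J^\rT(\nabla^2\ln\Psi)J+J'$, where $J$ and $J'$ are block-diagonal with uniformly bounded blocks. By (\ref{Hess}), this Hessian is at most $\beta I_n$ on the whole of $\mR^n$, with $\beta>0$ depending only on $d$, $\delta$ and $\chi$.

Since $|y_\eta|^2=n$ is constant, the density of $y_\eta+\sqrt{2\beta}\,G$ is proportional to
$$
    \re^{-|x|^2/(4\beta)}\,\bM\re^{x^\rT y_\eta/(2\beta)}.
$$
The Hessian of its negative logarithm is at least $I_n/(4\beta)$. By the Bakry--\'Emery criterion (\cite{BGL_2014}), the admissible vector $(y_\eta+\sqrt{2\beta}\,G)/\eta$ satisfies the LSI with constant $4\beta/\eta^2$, and Theorem~\ref{th:tail} applies.
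\hfill$\blacksquare$
\end{pf}

As an example, consider $N$ qubits and the Heisenberg spin glass energy
$$
    Q=\frac1{\sqrt N}\sum_{j\ne l}g_{jl}\sum_{a=1}^3X_{ja}X_{la},
$$
where $g$ is a symmetric matrix with off-diagonal entries $\pm1$ and $\|g\|=O(\sqrt N)$. Here $\|\Pi\|=O(1)$ and $v=O(N)$. Under (\ref{Hess}) with fixed $\chi$ and $\delta$, a deviation of size $\eps N$ with $\eps\<1$ has probability at most $2\re^{-\eps^2N/c}$. The total strength of the terms at each site is of order $\sqrt N$. Gaussian bounds based on that strength have a variance parameter of order $N^2$ and give no decay in $N$ at this scale.

\section{Bounds for open oscillators and open networks}\label{sec:open}

Consider an open quantum harmonic oscillator with the CCRs (\ref{CCR}), governed by the quantum stochastic differential equation (\cite{HP_1984})
\begin{equation}
\label{QSDE}
    \rd X=AX\rd t+B\rd W.
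\end{equation}
The input field $W$ is in the vacuum state and is initially independent of the system. As in \cite[Section~6]{V_2022}, the state at time $t$ is determined by
\begin{equation}
\label{Phit}
    \Phi_t(u)=\Phi_0(\re^{tA^\rT}u)\,\re^{-\frac12u^\rT\Sigma_tu},
\end{equation}
where $\Sigma_t:=\int_0^t\re^{sA}BB^\rT\re^{sA^\rT}\rd s$.

\begin{thm}
\label{th:OQHO}
Suppose the initial state of (\ref{QSDE}) is a product of one-mode states whose MGFs satisfy
$$
    \ln\Psi^{(j)}(u)\<m_j^\rT u+\frac\chi2|u|^2,
    \qquad u\in\mR^2,
$$
for some $m_j\in\mR^2$ and $\chi\>\frac12$. Then (\ref{tail})--(\ref{QEM}) hold at every time $t\>0$ with
\begin{equation}
\label{Lt}
    L^2=1+\|\Sigma_t\|+c_0\chi\|\re^{tA}\|^2,
\end{equation}
where $c_0$ is an absolute constant.
\end{thm}
\begin{pf}
We use the following consequence of the main theorem of \cite{CCN_2021}. If independent copies $\zeta$, $\zeta'$ of a random vector satisfy $\bM\re^{|\zeta-\zeta'|^2/a}\<2$, then adding to $\zeta$ an independent Gaussian vector with covariance $2aI$ gives a vector which satisfies the LSI with constant $ca$, where $c$ is absolute.

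The heterodyne outcomes $\zeta_j\in\mR^2$ of the initial modes are independent. By (\ref{xiC}), $\bM\re^{u^\rT(\zeta_j-\zeta_j')}\<\re^{2\chi|u|^2}$. Averaging over a centred Gaussian $u$ with covariance $\frac2aI_2$ gives
$$
    \bM\re^{|\zeta_j-\zeta_j'|^2/a}\<(1-8\chi/a)^{-1}=2
    \quad\text{for}\quad a:=16\chi.
$$
Since the LSI tensorises, the vector $\xi_s(0)$ associated with the initial state and $s:=\frac12+2a$ satisfies it with constant $c_0\chi$.

Take $C:=I_n+s\,\re^{tA}\re^{tA^\rT}$. By (\ref{xiC}) and (\ref{Phit}), the admissible vector $\xi_C$ at time $t$ is distributed as
$$
    \re^{tA}\xi_s(0)+(I_n+\Sigma_t)^{1/2}G.
$$
A linear map multiplies the LSI constant by at most its squared norm, and the constants add for sums of independent vectors. This gives (\ref{Lt}), and Theorem~\ref{th:tail} applies.
\hfill$\blacksquare$
\end{pf}

If $A$ is Hurwitz, then (\ref{Lt}) is bounded in time. The initial modes need not be Gaussian. For example, a single-photon state has the MGF $(1+|u|^2/2)\re^{|u|^2/4}$ and satisfies the hypothesis with $\chi=3/2$.

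We now turn to a finite-level network coupled to vacuum fields, for which there is in general no closed formula such as (\ref{Phit}). Its reduced state obeys a master equation
\begin{equation}
\label{master}
    \dot\rho=\Big(\sum_{j=1}^N\cL_j+\sum_e\cL_e\Big)\rho.
\end{equation}
The Lindblad generator $\cL_j$ acts on the $j$th subsystem, and $\cL_e$ acts on the subsystems in a nonempty set $e\subset\{1,\ldots,N\}$. Let $\|\cdot\|_\diamond$ be the completely bounded trace norm. We say that the network is \emph{weakly coupled and damped} if there are $\tau>0$ and density matrices $\varrho_j$ such that, for every $j$,
\begin{align}
\label{damp}
    \|\re^{\tau\cL_j}-\varrho_j\Tr(\cdot)\|_\diamond&\<\frac1{400},\\
\label{weak}
    \sum_{e\ni j}64^{|e|}\big(\re^{2\tau\|\cL_e\|_\diamond}-1\big)&\<\frac16.
\end{align}
Thus each isolated subsystem nearly forgets its state within time $\tau$, and the interactions are weak on that time scale. Detailed balance is not assumed.

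\begin{thm}
\label{th:net}
Let $\rho$ be one of the following states of a network of $d$-level systems:
\begin{itemize}
\item[(a)] the state at any time $t\>0$ of a weakly coupled and damped network (\ref{master}), started in a product state;
\item[(b)] the Gibbs state proportional to $\exp(-\sum_eU_e)$, where $U_e=U_e^\dagger$ acts on $e$, and $\sum_{e\ni j}8^{|e|}(\re^{\|U_e\|}-1)\<\ln2$ for every $j$.
\end{itemize}
Then (\ref{Hess}) holds with $\delta=1/(12r)$ and $\chi=288r^2$. Hence, (\ref{tail})--(\ref{QEM}) hold with $L$ depending only on $d$.
\end{thm}
\begin{pf}
We expand the MGF in clusters, as was done for Gibbs states by \cite{NR_2004}. Let $u\in\mC^n$ have entries of modulus at most $3\delta=1/(4r)$, so that $\|\re^{u_j\cdot\sigma}-I_d\|<\frac13$. If $\omega_j$ is the expectation of $\re^{u_j\cdot\sigma}$ in any fixed density matrix, then
\begin{equation}
\label{omega}
    |\omega_j-1|<\frac13,
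    \qquad
    \|\re^{u_j\cdot\sigma}/\omega_j\|\<2.
\end{equation}
We show that, up to a factor independent of $u$,
\begin{equation}
\label{PsiZ}
    \Psi(u)=Z_\cV(u)\prod_{j=1}^N\omega_j,
\end{equation}
where $Z_\cV$ is a partition function satisfying the hypotheses of Lemma~\ref{lem:cluster} in Appendix~\ref{sec:cluster}. The weights will be holomorphic in $u$, and the block $u_j$ will enter only those clusters which contain a particular vertex $v_j$.

\emph{Gibbs states.} Group the terms of the exponential series according to the family $\cF$ of sets $e$ which occur in them. By inclusion-exclusion, the contribution of $\cF$ is
$$
    \sum_{\cF'\subset\cF}(-1)^{|\cF\setminus\cF'|}
    \exp\Big(-\sum_{e\in\cF'}U_e\Big).
$$
It therefore factorises over the connected components of $\cF$. The series shows that a component $\gamma$ contributes an operator of norm at most $\prod_{e\in\gamma}b_e$, with $b_e:=\re^{\|U_e\|}-1$. Multiply by $\bigotimes_j\re^{u_j\cdot\sigma}$, take the normalised trace, and define $\omega_j$ by the maximally mixed state. By (\ref{omega}), this gives (\ref{PsiZ}) with $\cV=\{1,\ldots,N\}$ and $v_j=j$.

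\emph{Networks with $t<\tau$.} Group the Dyson series about $\sum_j\cL_j$ in the same way. The maps $\re^{s\cL_j}$ are contractions for $s\>0$. Hence a component $\gamma$ contributes a map of $\diamond$-norm at most $\prod_{e\in\gamma}b_e$, with $b_e:=\re^{2\tau\|\cL_e\|_\diamond}-1$. A subsystem outside all components evolves by $\re^{t\cL_j}$, and we define $\omega_j$ by the state so obtained. This gives (\ref{PsiZ}) with the same vertices, and (\ref{weak}) implies the smallness condition of the lemma.

\emph{Networks with $t\>\tau$.} Divide $[0,t]$ into $m$ intervals of equal length $s\in[\tau,2\tau)$, and expand the evolution over each interval as above. For each subsystem not involved in an interaction during an interval, further split $\re^{s\cL_j}$ into the reset map $\varrho_j\Tr(\cdot)$ and the remainder
$$
    (\re^{\tau\cL_j}-\varrho_j\Tr(\cdot))\,\re^{(s-\tau)\cL_j},
$$
whose $\diamond$-norm is at most $1/400$ by (\ref{damp}).

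Take $\cV:=\{1,\ldots,N\}\times\{0,\ldots,m\}$ and $v_j:=(j,m)$. An interaction $e$ in the $l$th interval is assigned the edge $e\times\{l-1,l\}$, with the same $b_e$ as before. A remainder is assigned the edge $\{j\}\times\{l-1,l\}$, with the bound $1/400$. A cluster in which a remainder and an interaction involve the same subsystem in the same interval is given weight zero.

A reset map traces out its input and prepares a fixed output. Each term of the expansion of $\Psi(u)$ therefore factorises over the connected components of its edges and the remaining isolated vertices. Define $\omega_j$ by $\varrho_j$. After division by $\prod_j\omega_j$, isolated vertices contribute $1$. The inputs of a component are density matrices, and its outputs are either traced out or paired with the operators in (\ref{omega}). Its weight thus satisfies the bound required by the lemma. Each vertex meets edges from at most two intervals, so the smallness condition follows from (\ref{weak}) and $2(\frac{64}{400}+\frac16)<\ln2$.

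\emph{The Hessian.} In all three cases, Lemma~\ref{lem:cluster} and (\ref{omega}) show that
$$
    \varphi_j:=\ln\omega_j+\ln\frac{Z_\cV}{Z_{\cV\setminus\{v_j\}}}
$$
is holomorphic, with $|\varphi_j|\<2$. The denominator does not depend on $u_j$, so that $\d_{ja}\ln\Psi=\d_{ja}\varphi_j$.

Let $u\in[-\delta,\delta]^n$. Apply Cauchy's estimate with radius $\delta$ in two directions, namely the coordinate direction $(j,a)$ and an arbitrary vector of signs. It shows that the moduli of the entries in the corresponding row of $\nabla^2\ln\Psi(u)$ sum to at most $2/\delta^2=288r^2$. This bounds the operator norm of the symmetric Hessian, and Theorem~\ref{th:MGF} completes the proof.
\hfill$\blacksquare$
\end{pf}

Case (a) with $t=0$ includes every product state. The condition (\ref{Hess}) also passes to limits of states of a fixed network, and hence to an invariant state approached as $t\to\infty$. The smallness assumptions concern only the interactions which generate the state. The coefficients of the observable $Q$ are arbitrary.

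\section{Conclusion}\label{sec:conc}

We have shown that the even moments of a polynomial of noncommuting system variables are dominated by those of its unbiased estimator from a fixed measurement. This holds for oscillators in any state with finite moments and for finite-level networks in any state, with constants independent of the system size. For oscillator states containing Gaussian displacement noise, the comparison is two-sided. The upper bounds have led to Hanson--Wright and higher-order inequalities, and to QEM bounds for indefinite forms, for the open systems and Gibbs states of Section~\ref{sec:open}.

The numerical constants have not been optimised. We have not proved a converse for finite-level networks. Nor have we determined whether the additional measurement noise in Theorem~\ref{th:osc} can be removed, so that ideal heterodyne detection would suffice.

\appendix
\section{A cluster expansion lemma}\label{sec:cluster}

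The following is a form of the classical polymer estimate (\cite{GK_1971}). Let $\cV$ be a finite set of vertices, and let $\cE$ be a finite indexed family of nonempty subsets of $\cV$, called edges. A \emph{cluster} is a nonempty subfamily $\gamma\subset\cE$ whose intersection graph is connected, and $\supp\gamma$ is the union of its edges. Given complex weights $w(\gamma)$ and a set $\Lambda\subset\cV$, let
$$
    Z_\Lambda:=\sum_{\cF}\prod_\gamma w(\gamma).
$$
The sum is over all families $\cF$ of edges contained in $\Lambda$, including the empty one, and the product is over the connected components of $\cF$.

\begin{lem}
\label{lem:cluster}
Suppose there are numbers $b_e\>0$ such that
$$
    |w(\gamma)|\<\prod_{e\in\gamma}2^{|e|}b_e,
    \qquad
    \sum_{e\ni v}8^{|e|}b_e\<\ln2
$$
for all clusters $\gamma$ and vertices $v$. Then $Z_\Lambda\ne0$ for all $\Lambda\subset\cV$, and $|Z_\Lambda/Z_{\Lambda\setminus\{v\}}-1|\<\frac12$ for all $v\in\Lambda$.
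\end{lem}
\begin{pf}
Put $a_e:=4^{|e|}b_e$ and
$$
    s_m:=1+\max_v\sum_{\gamma:\ v\in\supp\gamma,\ |\gamma|\<m}\ \prod_{e\in\gamma}a_e,
$$
so that $s_0=1$. A cluster containing $v$ is determined by its edges through $v$ and by the components of the remaining edges. Each such component can be assigned to a pair $(e,v')$, where $e$ is an edge of the cluster through $v$, and $v'\in e$ is a vertex of the component. Different components receive different pairs. Hence $s_m\<2$ implies
$$
    s_{m+1}\<\max_v\prod_{e\ni v}\big(1+a_es_m^{|e|}\big)
    \<\max_v\exp\sum_{e\ni v}8^{|e|}b_e\<2.
$$
Therefore, for every vertex $v$,
\begin{equation}
\label{sum}
    \sum_{\gamma:\ v\in\supp\gamma}2^{|\supp\gamma|}|w(\gamma)|\<1.
\end{equation}

We now use induction on $|\Lambda|$, starting from $Z_\emptyset=1$. Separating the component which contains $v$ gives
$$
    Z_\Lambda=Z_{\Lambda\setminus\{v\}}
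    +\sum_{\gamma:\ v\in\supp\gamma\subset\Lambda}
    w(\gamma)Z_{\Lambda\setminus\supp\gamma}.
$$
By the induction hypothesis,
$$
    |Z_{\Lambda\setminus\supp\gamma}|
    \<2^{|\supp\gamma|-1}|Z_{\Lambda\setminus\{v\}}|,
$$
and (\ref{sum}) yields both assertions for $\Lambda$.
\hfill$\blacksquare$
\end{pf}

\end{document}
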